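# Superlinear Convergence without Second-Order Conditions: A Galerkin Model Algorithm for Analytic, Identity-Plus-Compact Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider equality constrained problems in Hilbert space whose optimality system has the form $z=T(z)$, where $T$ is an analytic map followed by a compact linear operator. Our algorithm solves small nonlinear Galerkin models. It evaluates the full optimality residual once per iteration and uses it to enlarge the model.

Assume that the objective is bounded below, the constraint Jacobian is uniformly surjective on bounded sets, and the trial points are bounded. We prove that the KKT residual falls below $\varepsilon$ within $o(\log(1/\varepsilon))$ iterations. If the singular values of the compact operator decay algebraically, the bound is $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. No second-order condition or error bound is assumed, so KKT points may be singular and nonisolated. Deterministic methods that use the same information need this order even for convex quadratic problems. The constants depend on the problem, but not on the mesh, provided that the tolerance is not below the order of the discretization error.

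We verify the assumptions for distributed control of the steady Burgers and Navier–Stokes equations at every viscosity. For Burgers equation on $M$ cells, a KKT residual of $1/M$ is reached in $O(M\log^3M)$ real arithmetic operations, including the solution of the models.

# Chapter 1. Introduction

This paper concerns problems of the form

$$
\begin{array}{ll}\min & f(y,u)=F(y,u)+\tfrac12\|u\|^2,\\ \text{s.t.} & c(y,u)=y-G(y,u)=0,\end{array}\tag{1.1}
$$

where the state $y$ and the control $u$ belong to real Hilbert spaces $Y$ and $U$. Semilinear elliptic control problems take this form when the principal part of the equation defines the inner product of $Y$ and the control cost defines that of $U$. The remaining terms are then of lower order. The first-order optimality (KKT) system becomes $z=KN(z)$, with a compact linear operator $K$ and a nonlinear map $N$.

Wang [20] proposed to solve such problems through a sequence of small nonlinear programs. In the application in [20], these arise by projecting the Lagrangian and the constraints onto nested subspaces. The state remains an optimization variable, so the state equation is never solved on the fine grid. One motivation was that these models might represent the problem better than the Taylor models of sequential quadratic programming (SQP). The thesis establishes global convergence without a rate, and its experiment shows a cost similar to that of SQP. It leaves open what is gained by keeping the models nonlinear.

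We show that nonlinear Galerkin models can remove the effect of degeneracy on the order of complexity. At a singular solution SQP generally loses its fast convergence. For example, for $f=u_1^4+\frac12\sum_{j\ge2}u_j^2$ and $c=y$, each SQP step multiplies $u_1$ by $2/3$. Our algorithm needs no more fine-level evaluations on singular analytic problems, in order of magnitude, than are needed in the worst case on linear ones.

More precisely, let $N$ be analytic, let $f$ be bounded below, let $c'$ be uniformly surjective on bounded sets, and let the trial points be bounded. These are Assumptions A1–A4 in Section 3.4.1. We prove the following.

1. The algorithm reaches a KKT residual $\varepsilon$ after $o(\log(1/\varepsilon))$ evaluations of the full residual. If the singular values of $K$ decay algebraically, then $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ evaluations suffice. The model dimensions obey the same bounds. With tolerance zero, the algorithm either stops at a KKT point or converges R-superlinearly to one (Theorem 3.4.8).
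2. The bounds hold uniformly over Galerkin discretizations whose approximation error is $O(\varepsilon)$ (Theorem 3.5.1).
3. For algebraic decay, the order cannot be improved by a deterministic method that uses residuals and the Galerkin models they span (Theorem 3.6.1).

These statements count fine-level evaluations and leave out the work on the small models. In Chapter 4 we verify the assumptions for the Burgers problem of [20] and for its Navier–Stokes analogue. For Burgers equation we also count the work on the models, and obtain a nearly linear total cost.

The proof has two parts. A regularization term with an adaptively chosen power makes the accepted steps converge rapidly. The harder task is to count the rejected steps, which serve to improve the model. We show that in a run of rejected steps the values of $N$ lie close to a subspace of bounded dimension. Their distance from it is at most proportional to the size of the new information they add to the model. A comparison of volumes then bounds the length of the run.

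# Chapter 2. Existing Work

Trust-region management of general models goes back to [1]. Wang [20] treats equality constraints with models of lower dimension, under assumptions on their accuracy. Later methods enforce accuracy by adaptive finite elements [23] or by reduced bases built during the optimization [12, 13, 22]. Grundvig and Heinkenschloss [10] give an SQP method with nonlinear models of tunable accuracy for both the objective and the constraints. For nonconvex problems, the convergence theorems in this line of work establish asymptotic stationarity. The recursive trust-region method of [8] has an $O(\varepsilon^{-2})$ iteration bound, under much weaker smoothness assumptions than ours.

The closest superlinear result for nested nonlinear models known to us is that of Kangal, Meerbergen, Mengi and Michiels [11]. It concerns eigenvalue optimization with finitely many parameters. It uses full eigenvalue solves and a nondegenerate optimizer.

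For invertible linear operators of the form identity plus compact, Krylov methods converge superlinearly, at rates governed by products of singular values [17, 21]. Related results hold locally for Broyden's method at nonsingular solutions [9].

At singular solutions, Newton's method is typically only linearly convergent [3]. Regularized Newton methods recover superlinear convergence under a Hölder error bound. The recent analysis of Lee and Wright [15] requires an exponent greater than $1/2$, whereas the quartic example above has exponent $1/3$. Deflation [16] treats isolated singular roots of finite polynomial systems. For general analytic objectives, the Łojasiewicz inequality gives convergence of proximal methods, at rates that may be sublinear [2].

We know of no earlier published bound of order $o(\log(1/\varepsilon))$ on first-order evaluations that covers singular and nonisolated solutions of all problems in our class.

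Several ingredients of the proof are borrowed.

- Regularization of sufficiently high order is known to give superlinear convergence for convex problems with polynomial growth [5, 14].
- Lyapunov–Schmidt reduction is classical, and it underlies the Łojasiewicz–Simon inequality [6, 19].
- Approximation of solution manifolds by spans of Taylor coefficients belongs to early reduced basis theory [7].
- The volume comparison is modeled on the analysis of greedy bases in [4] and of GMRES in [17].

The new elements are the residual-relative approximation estimate of Section 3.4.5 and an algorithm whose rejected steps satisfy its hypotheses without knowledge of the singularity.

# Chapter 3. A Galerkin Model Algorithm

## 3.1 Introduction

Write $x=(y,u)\in X=Y\times U$ and $z=(x,\lambda)\in Z=X\times Y$. The Lagrangian of (1.1) is $l(z)=f(x)+\langle\lambda,c(x)\rangle$. We order the components of its gradient as

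$$
R(z)=\big(c(x),\ \nabla_ul(z),\ \nabla_yl(z)\big)=z-T(z),
$$

where

$$
T(z)=\big(G(x),\ G_u(x)^*\lambda-\nabla_uF(x),\ G_y(x)^*\lambda-\nabla_yF(x)\big).
$$

The KKT points are the zeros of $R$. A *fine-level evaluation* is an evaluation of $T$. Our merit function is

$$
\phi(x;\rho)=f(x)+\rho\|c(x)\|.
$$

## 3.2 Formulation of the Algorithm

### 3.2.1 The Model Subproblem

At iteration $k$ we have finite dimensional spaces $Y_k\subset Y$ and $U_k\subset U$. Put $X_k=Y_k\times U_k$ and $Z_k=X_k\times Y_k$. The symbol $P_k$ denotes the orthogonal projection onto whichever of these spaces is appropriate.

We also have an iterate $x_k\in X_k$, a penalty parameter $\rho_k\ge1$, an even exponent $p_k\ge4$, and an accuracy level $\delta_k\in(0,1/8]$. The subproblem is

$$
\min_{x\in X_k}\ f(x)+\rho_k\|P_kc(x)\|+\big(\|x-x_k\|/p_k\big)^{p_k}.\tag{3.1}
$$

For a trial point $\hat z_k=(\hat x_k,\hat\lambda_k)\in Z_k$, define

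$$
s_k=\hat x_k-x_k,\qquad \psi_k=\big(\|s_k\|/p_k\big)^{p_k},\qquad \mu_k=\|s_k\|^{p_k-2}/p_k^{\,p_k-1}.
$$

The gradient of the last term of (3.1) at $\hat x_k$ is $\mu_ks_k$, and

$$
\mu_k\|s_k\|=\big(\|s_k\|/p_k\big)^{p_k-1}=\psi_k^{1-1/p_k}.\tag{3.2}
$$

We require the trial point to satisfy

$$
f(\hat x_k)+\rho_k\|P_kc(\hat x_k)\|+\psi_k\le\phi(x_k;\rho_k)+\delta_k^4,\tag{3.3}
$$

$$
\rho_k\|P_k\nabla_xl(\hat z_k)+\mu_ks_k\|\le\delta_k^4,\tag{3.4}
$$

$$
\rho_k\|P_kc(\hat x_k)\|\le\delta_k^4\quad\text{or}\quad\|\hat\lambda_k\|>\rho_k/2.\tag{3.5}
$$

Such a point exists if $f$ is bounded below. In that case (3.1) is coercive and has a minimizer $\hat x_k$. The first-order condition provides $\hat\lambda_k\in Y_k$ with

$$
P_k\nabla_xl(\hat z_k)+\mu_ks_k=0,\qquad\|\hat\lambda_k\|\le\rho_k,\qquad\big(\rho_k-\|\hat\lambda_k\|\big)P_kc(\hat x_k)=0.\tag{3.6}
$$

Global minimization is not required. Any stationary point of (3.1) whose value does not exceed the value at $x_k$ satisfies (3.3)–(3.5).

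### 3.2.2 Evaluation of the Trial Step

We compare the model error $r_k$ with a measure $\eta_k$ of the step size:

$$
r_k=\|(I-P_k)T(\hat z_k)\|,\qquad \eta_k=\min\big\{1/8,\ \max\{\psi_k,\delta_k^2\}\big\}.\tag{3.7}
$$

Note that $\eta_k\ge\delta_k^2$. Since $\hat z_k\in Z_k$, we also have $r_k=\|(I-P_k)R(\hat z_k)\|$.

A step is accepted when the multiplier is small relative to $\rho_k$ and the model error is small relative to $\eta_k$. The exponent is raised when accepted steps fail to shrink superlinearly.

### 3.2.3 Statement of the Algorithm

The algorithm uses a fallback point $x^\flat$, which may equal $x_0$. In Chapter 4 a feasible choice of $x^\flat$ will guarantee bounded trial points.

**Algorithm 3.2.1**

1. *Initialization.* Given $x_0=(y_0,u_0)$, $x^\flat=(y^\flat,u^\flat)$ and $\varepsilon\ge0$, set $Y_0=\operatorname{span}\{y_0,y^\flat\}$ and $U_0=\operatorname{span}\{u_0,u^\flat\}$. Set $z_0=(x_0,0)$, $\rho_0=1$, $p_0=4$, $\delta_0=1/8$ and $k=0$.
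2. Compute $\hat z_k\in Z_k$ satisfying (3.3)–(3.5).
3. Evaluate $T(\hat z_k)=(T_1,T_2,T_3)$. If $\|R(\hat z_k)\|\le\varepsilon$, return $\hat z_k$. Otherwise compute $r_k$ and $\eta_k$.
4. Set $Y_{k+1}=Y_k+\operatorname{span}\{T_1,T_3\}$ and $U_{k+1}=U_k+\operatorname{span}\{T_2\}$.
5. Apply the first case that holds. Quantities that are not mentioned keep their values.
   - a. *Penalty iteration:* $\|\hat\lambda_k\|>\rho_k/2$. Set $\rho_{k+1}=2\rho_k$, and let $x_{k+1}$ minimize $\phi(\cdot\,;\rho_{k+1})$ over $\{x_k,x^\flat\}$.
   - b. *Rejected iteration:* $\rho_kr_k>\eta_k^2$.
   - c. *Accepted iteration:* $\rho_kr_k\le\eta_k^2$. Set $z_{k+1}=\hat z_k$ and $\delta_{k+1}=\eta_k$. If $\eta_k>\delta_k^{1+1/p_k}$, set $p_{k+1}=p_k+2$.
6. Increase $k$ by one and go to step 2.

Apart from computing $c(x_0)$ and $c(x^\flat)$, the algorithm makes one fine-level evaluation per iteration. Moreover, $\dim X_k\le3k+4$.

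## 3.3 Comparison with GTRSQP

The generalized trust-region SQP (GTRSQP) algorithm, as applied in [20, Section 4.4], also uses nested Galerkin models with a common space for states and multipliers. Algorithm 3.2.1 differs from it in three main respects:

- The spaces are enlarged by whole residual vectors instead of selected grid functions.
- The model is solved to approximate stationarity instead of to a fraction of Cauchy decrease.
- The trust region is replaced by a regularization term of variable power.

Our theorems concern this modified algorithm. They make no assumption on the accuracy of the models. The model constraints may be rank deficient or inconsistent.

## 3.4 Convergence Theory

### 3.4.1 Assumptions on the Problem

**A1.** The maps $F$ and $G$ are continuously differentiable, and $T=K\circ N$. Here $H$ is a real Hilbert space, $K:H\to Z$ is linear and compact, and $N:Z\to H$. For every bounded $B\subset Z$ there are $a_0\in(0,1]$ and $b>0$ such that $N$ extends holomorphically, with $\|N\|\le b$, to the $2a_0$-neighborhood of $B$ in the complexification of $Z$.

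**A2.** For every bounded subset of $X$ there is $\beta>0$ such that $\|c'(x)^*\lambda\|\ge\beta\|\lambda\|$ for all $x$ in that set and all $\lambda\in Y$.

**A3.** The function $f$ is bounded below.

**A4.** The points $x_0$, $x^\flat$ and all $\hat x_k$ lie in a closed ball $\Omega\subset X$.

Every continuous polynomial map $N$ has the extension required in A1. We denote the singular values of $K$ by $\sigma_1\ge\sigma_2\ge\cdots$. By Cauchy's estimate, $N$ and $R$ are Lipschitz on bounded sets. The functions $f$, $\nabla f$, $c$ and $l$ are bounded on bounded sets.

Assumptions A1–A4 hold throughout Section 3.4. The letter $C$ and the word "constant" refer to numbers that depend only on the problem and on $\Omega$. They do not depend on $\varepsilon$, on the starting point, or on the choices made in step 2.

### 3.4.2 Properties of the Trial Step

Define the isometry $J:X\to Z$ by $J(y,u)=(0,u,y)$, and set

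$$
e_k=R(\hat z_k)+\mu_kJs_k,\qquad\Phi_k=\phi(x_k;\rho_k)+\delta_k^2.
$$

The first lemma uses only the rules of the algorithm.

**Lemma 3.4.1** *At a rejected iteration, $\|e_k\|\le3r_k$. At an accepted iteration,*

$$
\Phi_{k+1}\le\Phi_k-\eta_k/2,\qquad|\Phi_{k+1}-l(\hat z_k)|\le4\eta_k^2.\tag{3.8}
$$

*At an accepted iteration with $\eta_k<1/8$,*

$$
\|R(\hat z_k)\|\le2\eta_k^{1-1/p_k}.\tag{3.9}
$$

**Proof:** In accepted and rejected iterations the first alternative of (3.5) holds. With (3.4), this gives $\|P_ke_k\|\le2\delta_k^4/\rho_k\le2\eta_k^2/\rho_k$. Also $\|(I-P_k)e_k\|=r_k$. Hence $\|e_k\|\le3r_k$ at a rejected iteration, and $\|e_k\|\le3\eta_k^2$ at an accepted one.

Let iteration $k$ be accepted. From $\|c(\hat x_k)\|\le\|P_kc(\hat x_k)\|+r_k$ and (3.3) we obtain

$$
\Phi_{k+1}\le\Phi_k-(\psi_k+\delta_k^2)+\delta_k^4+\rho_kr_k+\eta_k^2\le\Phi_k-\eta_k+3\eta_k^2\le\Phi_k-\eta_k/2.
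$$

Furthermore, $\rho_k\|c(\hat x_k)\|\le2\eta_k^2$ and $\|\hat\lambda_k\|\le\rho_k/2$. These imply the second inequality in (3.8).

If $\eta_k<1/8$, then $\psi_k\le\eta_k$. By (3.2), $\|R(\hat z_k)\|\le3\eta_k^2+\eta_k^{1-1/p_k}$, which implies (3.9). □

### 3.4.3 Behavior of the Penalty Parameter

A degenerate model can produce a large multiplier. By A2 this forces a large model error, and compactness limits how often that can happen.

**Lemma 3.4.2** *The number of penalty iterations is bounded by a constant. In particular, $\rho_k\le\rho_{\max}$ for a constant $\rho_{\max}$. For each $t>0$, the number of rejected iterations with $r_k\ge t$ is bounded by a constant depending on $t$.*

**Proof:** Put $\tau_k=1/(1+\|\hat\lambda_k\|)$. Since $T$ is affine in $\lambda$,

$$
w_k:=\tau_kT(\hat z_k)=T(\hat x_k,\tau_k\hat\lambda_k)-(1-\tau_k)T(\hat x_k,0).
$$

Thus all $w_k$ lie in the image under $K$ of a fixed ball, which is totally bounded. For $i<k$ we have $w_i\in Z_k$, and so $\|w_k-w_i\|\ge\tau_kr_k$. Consequently, for each $t>0$,

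$$
\#\{k:\ r_k\ge t(1+\|\hat\lambda_k\|)\}\le C(t).\tag{3.10}
$$

By (3.2), $\mu_k\|s_k\|\le\sup_{p\ge4}(\operatorname{diam}\Omega/p)^{p-1}<\infty$. Hence (3.4) and A2 give

$$
\beta\|\hat\lambda_k\|\le\|\nabla f(\hat x_k)\|+\|\nabla_xl(\hat z_k)\|\le C+r_k.
$$

Apply (3.10) with $t=\beta/2$. Except in a bounded number of iterations, $\|\hat\lambda_k\|\le1+2C/\beta$. An iteration satisfying this bound is a penalty iteration only if $\rho_k<2+4C/\beta$. Since each penalty iteration doubles $\rho_k$, the first assertion follows.

The last assertion follows from (3.10), because $\|\hat\lambda_k\|\le\rho_{\max}$ at rejected iterations. □

From now on,

$$
B=\Omega\times\{\lambda\in Y:\|\lambda\|\le\rho_{\max}\}.
$$

This set contains all accepted and rejected trial points. For $z,z'\in B$ we have $c'(x)^*(\lambda-\lambda')=\nabla_xl(x,\lambda)-\nabla_xl(x,\lambda')$. Therefore A2 and the Lipschitz continuity of $R$ give

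$$
\|z-z'\|\le C\big(\|x-x'\|+\|R(z)\|+\|R(z')\|\big).\tag{3.11}
$$

### 3.4.4 Behavior of the Exponent

We use the Łojasiewicz–Simon inequality in the following form [6, 19]. *Let $l$ be real analytic on a Hilbert space, and let $z_*$ be a critical point at which the Hessian is Fredholm of index zero. Then there are $\vartheta\in(0,1]$ and $C$ such that $|l(z)-l(z_*)|\le C\|\nabla l(z)\|^{1+\vartheta}$ near $z_*$.*

**Lemma 3.4.3** *There are a finite nonempty set $\mathcal L\subset\mathbb R$ and constants $\vartheta\in(0,1]$ and $C$ such that*

$$
\operatorname{dist}(l(z),\mathcal L)\le C\|R(z)\|^{1+\vartheta}\qquad\text{for all }z\in B.\tag{3.12}
$$

**Proof:** Up to a permutation of components, $\nabla l=R$ and $\nabla^2l=I-KN'$. The cited inequality therefore applies at every KKT point.

If $z^i\in B$ and $R(z^i)\to0$, then $z^i=KN(z^i)+R(z^i)$ has a subsequence converging to a KKT point in $B$. Thus the KKT points in $B$ form a compact set. For the same reason, $\|R\|$ is bounded away from zero on the part of $B$ outside any open neighborhood of that set.

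Cover the set by finitely many neighborhoods on which the cited inequality holds. Take the smallest of their exponents, and let $\mathcal L$ consist of $0$ and the values of $l$ at their centers. Since $l$ and $R$ are bounded on $B$, (3.12) holds for a large enough $C$. □

**Lemma 3.4.4** *The number of increases of $p_k$ is bounded by a constant. In particular, $p_k\le p_{\max}$ for a constant integer $p_{\max}$.*

**Proof:** At most $2/\vartheta$ increases occur while $p_k<4/\vartheta$. By Lemma 3.4.2, it therefore suffices to consider a block of consecutive iterations with no penalty iteration and with $p_k\ge4/\vartheta$.

Let $k_1<k_2<\cdots$ be the accepted iterations of the block. Write $\eta_{(j)}=\eta_{k_j}$ and $\Phi_{(j)}=\Phi_{k_j+1}$. For $j\ge2$ we have $\delta_{k_j}=\eta_{(j-1)}$ and $\Phi_{k_j}=\Phi_{(j-1)}$.

Since $(1-1/p_k)(1+\vartheta)\ge1+\vartheta/2$, Lemmas 3.4.1 and 3.4.3 give a constant $C_1$, independent of $p_k$, such that

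$$
\operatorname{dist}(\Phi_{(j)},\mathcal L)\le C_1\eta_{(j)}^{1+\vartheta/2}\qquad\text{if }\eta_{(j)}<1/8.\tag{3.13}
$$

Choose $\eta_*\in(0,1/8)$ with $4C_1\eta_*^{\vartheta/4}\le1$. We have $|\Phi_k|\le C$, so by (3.8) only a bounded number of indices satisfy $\eta_{(j)}>\eta_*$.

Let $\ell_j$ be the smallest element of $\mathcal L$ nearest to $\Phi_{(j)}$. Since $\Phi_{(j)}$ decreases, $\ell_j$ is nonincreasing. It therefore changes fewer than $\#\mathcal L$ times.

It follows that all but a bounded number of indices $j$ satisfy $j\ge2$, $\eta_{(j-1)}\le\eta_*$, $\eta_{(j)}\le\eta_*$ and $\ell_{j-1}=\ell_j$. For these indices, (3.8) and (3.13) give

$$
\tfrac12\eta_{(j)}\le\Phi_{(j-1)}-\Phi_{(j)}\le\tfrac14\eta_{(j-1)}^{1+\vartheta/4}+\tfrac14\eta_{(j)}.
$$

Hence $\eta_{k_j}\le\delta_{k_j}^{1+\vartheta/4}\le\delta_{k_j}^{1+1/p_{k_j}}$, and the exponent is not increased. □

### 3.4.5 The Number of Rejected Steps

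The next lemma places the values of $N$ at approximate solutions near a linear space. The dimension of this space does not depend on how small the residual is. No invertibility of $R'$ is used.

**Lemma 3.4.5** *There are constants $d\in\mathbb N$, $a>0$ and $C$ with the following property. Let $z^\circ=(x^\circ,\lambda^\circ)\in B$ and $\bar x\in X$ satisfy $\|R(z^\circ)\|\le a$ and $\|x^\circ-\bar x\|\le1$. For every integer $m\ge1$ there is a subspace $A\subset H$ with $\dim A\le m^d$ such that*

$$
\operatorname{dist}(N(z),A)\le C\Big(\|R(z)+\mu J(x-\bar x)\|+\big(\xi/(2a)\big)^m\Big)
$$

*for all $z\in Z$ and $\mu\in\mathbb R$ with $\xi:=\|z-z^\circ\|+|\mu|\le a$.*

**Proof:** Let $a_0$ and $b$ be given by A1 for $B$. Then $L=b/a_0$ is a Lipschitz constant of $N$ on the complex ball of radius $a_0$ about $z^\circ$. Set $a=a_0/20$, and choose $d$ with $L\sigma_d\le1/4$. There is an orthogonal projection $\Pi$ in $Z$, of rank less than $d$, such that $Q=I-\Pi$ satisfies $\|QK\|\le\sigma_d$.

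We work in the complexified spaces. Let $\zeta=(\pi,\mu)$, with $\pi$ in the range of $\Pi$ and $\|\zeta\|<2a$. For $q$ in the range of $Q$ with $\|q\|\le a_0/2$, put $z=z^\circ+\pi+q$ and define

$$
\begin{aligned}
\Gamma(q;\zeta)&=q-Q\big[R(z)+\mu J(x-\bar x)\big]\\
&=Q\big[T(z)-T(z^\circ)-R(z^\circ)-\mu J(x-\bar x)\big].
\end{aligned}
$$

We have $\|z-z^\circ\|\le0.6a_0$ and $\|x-\bar x\|\le1.6$. The second expression therefore gives

$$
\|\Gamma(q;\zeta)\|\le0.15a_0+0.05a_0+0.16a_0<a_0/2.
$$

It also shows that $\Gamma(\cdot\,;\zeta)$ has Lipschitz constant at most $1/4+1/10<1/2$. Thus $\Gamma(\cdot\,;\zeta)$ has a unique fixed point $q(\zeta)$ in this ball. The fixed point iterates starting from $0$ are holomorphic in $\zeta$ and converge uniformly. Hence $q(\zeta)$ is holomorphic, and it is real for real $\zeta$.

The map

$$
\Theta(\zeta)=N\big(z^\circ+\pi+q(\zeta)\big)
$$

is holomorphic in at most $d$ variables and is bounded by $b$ for $\|\zeta\|<2a$. Let $A\subset H$ be the span of its Taylor coefficients at $0$ of total degree less than $m$. Then $\dim A\le m^d$.

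By Cauchy's estimate along complex lines, the homogeneous term of degree $j$ has norm at most $b(\|\zeta\|/(2a))^j$. For real $\zeta$ with $\|\zeta\|\le a$, it follows that

$$
\operatorname{dist}(\Theta(\zeta),A)\le2b\big(\|\zeta\|/(2a)\big)^m.\tag{3.14}
$$

Now let $(z,\mu)$ be as in the statement. Write $z-z^\circ=\pi+q$, $\zeta=(\pi,\mu)$ and $e=R(z)+\mu J(x-\bar x)$. Then $\|\zeta\|\le\xi$ and $\|q-\Gamma(q;\zeta)\|\le\|e\|$. The contraction property gives $\|q-q(\zeta)\|\le2\|e\|$. Therefore $\|N(z)-\Theta(\zeta)\|\le2L\|e\|$, and (3.14) completes the proof. □

**Lemma 3.4.6** *Let $S$ be a set of $n$ iterations, let $A\subset H$ be a subspace with $\dim A\le D$, and let $0<r\le1$. Suppose that, for all $k\in S$,*

$$
r_k\ge r,\qquad\|N(\hat z_k)\|\le C_0,\qquad\operatorname{dist}(N(\hat z_k),A)\le C_0r_k.
$$

*Then $r^D\le(2C_0)^n\sigma_1\cdots\sigma_n$.*

**Proof:** Let $V$ be the $n$-dimensional volume spanned by the vectors $T(\hat z_k)$, $k\in S$. All vectors preceding $T(\hat z_k)$ belong to $Z_k$. Gram–Schmidt orthogonalization therefore gives $V\ge\prod_{k\in S}r_k$.

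Let $E$ be multiplication by $r$ on $A$ and the identity on $A^\perp$. Then

$$
\|EN(\hat z_k)\|\le rC_0+C_0r_k\le2C_0r_k.
$$

The operator $K$ multiplies $n$-dimensional volumes by at most $\sigma_1\cdots\sigma_n$, and $E^{-1}$ multiplies them by at most $r^{-D}$. Since $T(\hat z_k)=KE^{-1}EN(\hat z_k)$, Hadamard's inequality gives

$$
V\le\sigma_1\cdots\sigma_n\,r^{-D}\prod_{k\in S}(2C_0r_k).
$$

The product of the $r_k$ cancels between the two estimates. □

**Lemma 3.4.7** *There are constants $C$ and $C_2$ such that, with*

$$
n(t)=\max\{n\ge0:\ C_2^{\,n}\sigma_1\cdots\sigma_n\ge e^{-t}\},\tag{3.15}
$$

*every run of consecutive rejected iterations at level $\delta$ has length at most $C+n(C\log(1/\delta))$.*

**Proof:** During the run, $x_k=\bar x$, $\delta_k=\delta$, $p_k=p$ and $\rho_k=\rho$ are fixed. Moreover, $r_k>\delta^4/\rho_{\max}$, so the run is finite by Lemma 3.4.2.

Let $r_*\le1/(64\rho_{\max})$ be a positive constant, to be reduced below. Let $S$ consist of the iterations of the run with $r_k<r_*$. By Lemma 3.4.2, only a bounded number of iterations of the run lie outside $S$. We may assume that $S$ is nonempty.

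For $k\in S$ we have $\eta_k^2<\rho r_k<1/64$. Hence $\psi_k\le\eta_k<(\rho r_k)^{1/2}$. With $m=2p_{\max}$, this gives

$$
\|s_k\|=p\,\psi_k^{1/p}\le Cr_k^{1/m}.
$$

Reduce $r_*$ so that $\|s_k\|\le1$. Then $\mu_k\le\|s_k\|$, and Lemma 3.4.1 gives

$$
\|R(\hat z_k)\|\le3r_k+\mu_k\|s_k\|\le Cr_k^{1/m}.
$$

Let $z^\circ$ be a trial point with the smallest $r_k$ among $k\in S$. Since $\bar x$ is common to the run, the last two estimates and (3.11) yield

$$
\|\hat z_k-z^\circ\|+\mu_k\le Cr_k^{1/m}\qquad(k\in S).
$$

The constants in these estimates do not grow when $r_*$ is reduced. We can therefore fix $r_*$ so that Lemma 3.4.5 applies to $z^\circ$, $\bar x$ and all pairs $(\hat z_k,\mu_k)$ with $k\in S$. It provides a single space $A$, of dimension at most $D=m^d$, such that

$$
\operatorname{dist}(N(\hat z_k),A)\le C\Big(\|e_k\|+\big(Cr_k^{1/m}\big)^m\Big)\le C_0r_k\qquad(k\in S),
$$

where $C_0\ge b$ is a constant.

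Lemma 3.4.6, with $r=\delta^4/\rho_{\max}$ and $C_2=2C_0$, now gives $\#S\le n(D\log(\rho_{\max}/\delta^4))$. Since $n(\cdot)$ is nondecreasing and $\log(1/\delta)>1$, the assertion follows. □

### 3.4.6 Superlinear Convergence Result

**Theorem 3.4.8** *Let A1–A3 hold, and let $\Omega\subset X$ be a closed ball.*

*i. There is a function $k_{\max}$, depending only on the problem and on $\Omega$, such that every run of Algorithm 3.2.1 with $0<\varepsilon\le1/4$ that satisfies A4 terminates within $k_{\max}(\varepsilon)$ iterations. As $\varepsilon\to0$,*

$$
k_{\max}(\varepsilon)=o\big(\log(1/\varepsilon)\big).\tag{3.16}
$$

*If $\sigma_j=O(j^{-\gamma})$ for some $\gamma>0$, then*

$$
k_{\max}(\varepsilon)=O\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right).\tag{3.17}
$$

*ii. A run with $\varepsilon=0$ that satisfies A4 either terminates at a KKT point, or its iterates converge to a KKT point $z_*$ with*

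$$
\lim_{k\to\infty}\|z_k-z_*\|^{1/k}=0.
$$

*If $\sigma_j=O(j^{-\gamma})$ for some $\gamma>0$, then in the second case there is $c_*>0$ such that $\|z_k-z_*\|\le k^{-c_*k}$ for all large $k$.*

**Proof:** We first count the iterations in an initial part of a run on which $\log(1/\delta_k)\le t$.

Cut this part after every penalty iteration and after every increase of the exponent. By Lemmas 3.4.2 and 3.4.4, the number of pieces is bounded by a constant. Each piece splits into groups, each consisting of a possibly empty run of rejected iterations followed by one other iteration. The last group may be incomplete.

From one group of a piece to the next, $\log(1/\delta_k)$ is multiplied by at least $\chi=1+1/p_{\max}$. Thus the $j$th group from the end, $j=0,1,\dots$, has $1<\log(1/\delta_k)\le\chi^{-j}t$. By Lemma 3.4.7, the number of iterations is at most

$$
\Xi(t)=C\sum_{j\ge0,\ \chi^j\le t}\big(1+n(C\chi^{-j}t)\big).\tag{3.18}
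$$

Since $\sigma_j\to0$, the product in (3.15) decays faster than every geometric sequence. So for each $\tau>0$ there is $C_\tau$ with $n(t)\le\tau t+C_\tau$. The sum (3.18) has $O(\log t)$ terms. Hence $\limsup_{t\to\infty}\Xi(t)/t\le C\tau$ for every $\tau>0$, that is, $\Xi(t)=o(t)$.

If $\sigma_j\le Cj^{-\gamma}$, the product in (3.15) is at most $C^n(n!)^{-\gamma}$. This gives $n(t)=O(t/\log t)$. In (3.18), the terms with $\chi^{-j}t\ge\sqrt t$ then contribute $O(t/\log t)$, and the others contribute $O(\sqrt t)$. Thus $\Xi(t)=O(t/\log t)$.

i. An accepted trial point has failed the termination test. By (3.9), either $\delta_k=1/8$ or $\varepsilon<2\delta_k^{3/4}$. For $\varepsilon\le1/4$, both cases give

$$
\log(1/\delta_k)\le2\log(1/\varepsilon).\tag{3.19}
$$

We may take $k_{\max}(\varepsilon)=1+\Xi(2\log(1/\varepsilon))$.

ii. Suppose that the run does not terminate. By Lemmas 3.4.2 and 3.4.7, infinitely many iterations are accepted. Eventually there are no more penalty iterations and $p_k=p$ is fixed. From then on, each accepted iteration satisfies

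$$
\delta_{k+1}\le\delta_k^{1+1/p}\le8^{-1/p}\delta_k,\qquad\|s_k\|\le p\,\delta_{k+1}^{1/p}.
$$

Summing a geometric series gives $\|x_{k'}-x_k\|\le C\delta_k^{1/p}$ for all large $k$ and all $k'>k$. By (3.9), $\|R(z_k)\|\le2\delta_k^{3/4}$ for large $k$. It now follows from (3.11) that $z_k$ converges to a KKT point $z_*$, with

$$
\|z_k-z_*\|\le Ce^{-t_k/p},\qquad t_k=\log(1/\delta_k).
$$

For large $k$ we have $t_i\le t_k$ for all $i\le k$, and therefore $k\le\Xi(t_k)$. This implies $t_k/k\to\infty$. Under algebraic decay it implies $t_k\ge k\log k/C$ for large $k$. Both assertions follow. □

## 3.5 Specialization to Discretized Problems

On a fixed grid the model spaces can eventually fill the whole space. A useful bound must therefore have constants that do not depend on the grid.

Let $Y^h\subset Y$ and $U^h\subset U$ be closed subspaces. Put $X^h=Y^h\times U^h$ and $Z^h=X^h\times Y^h$, and let $P^h$ denote the orthogonal projections onto these spaces. The discretized problem is

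$$
\min_{x\in X^h}f(x)\quad\text{s.t.}\quad P^hc(x)=0.\tag{3.20}
$$

It has the form (1.1). Its Lagrangian is the restriction of $l$ to $Z^h$, and its residual is $R^h(z)=z-P^hKN(z)$. We measure the discretization error by $\omega_h=\|(I-P^h)K\|$.

**Theorem 3.5.1** *Let (1.1) satisfy A1–A3. Fix a closed ball $\Omega$ and a number $\kappa>0$. There are $\varepsilon_0>0$ and a function $k_{\max}$, both independent of the discretization, with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\omega_h\le\kappa\varepsilon$, then every run of Algorithm 3.2.1 on (3.20) that satisfies A4 terminates within $k_{\max}(\varepsilon)$ iterations. The function $k_{\max}$ satisfies (3.16), and it satisfies (3.17) if the singular values of $K$ decay algebraically.*

**Proof:** We check that the constants of Section 3.4 can be chosen independently of $h$.

The bounds on $N$, $f$, $c$, $l$ and their derivatives are inherited by restriction and projection. The singular values of $P^hK$ are at most those of $K$, and the proofs use only upper bounds for them. The bound (3.10) persists because $P^h$ is nonexpansive.

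For A2, let $x\in\Omega\cap X^h$, and let $\lambda\in Y^h$ have norm one. We have $Jc'(x)^*\lambda=R(x,\lambda)-R(x,0)$. The component of this vector orthogonal to $Z^h$ is

$$
(I-P^h)K\big[N(x,0)-N(x,\lambda)\big],
$$

whose norm is at most $C\omega_h$. If $\varepsilon_0\le1/4$ is small enough, the inequality in A2 therefore holds for (3.20) on $\Omega\cap X^h$ with constant $\beta/2$. This is the only set on which it is used. Hence $\rho_{\max}$ and $B$ can be chosen independently of $h$.

Finally, (3.12) is used only at accepted trial points, where $\|R^h(z)\|>\varepsilon$. At such points,

$$
\|R(z)\|\le\|R^h(z)\|+b\,\omega_h\le(1+b\kappa)\|R^h(z)\|.
$$

So (3.12) for the continuous problem gives the required inequality for (3.20), with the same $\mathcal L$ and $\vartheta$ and with a constant independent of $h$. □

## 3.6 A Lower Bound

Call an algorithm a *deterministic model algorithm* if it produces query points $z^1,z^2,\ldots\in Z$, each determined by the following information:

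- the values of $T$ at the earlier queries;
- the Lagrangian restricted to the product space spanned by the components of the earlier queries and answers.

The queries need not lie in that space, and computation is unrestricted. The output counts as a query. Algorithm 3.2.1 with a deterministic subproblem solver is of this type, if $(x_0,0)$ and $(x^\flat,0)$ are counted as queries.

**Theorem 3.6.1** *Let $\sigma_1\ge\sigma_2\ge\cdots>0$ tend to zero, and let $Y=\mathbb R$ and $U=\ell^2$. For every deterministic model algorithm there is a convex quadratic problem with a linear constraint, satisfying A1–A3 with these singular values, such that*

$$
\|R(z^k)\|\ge\frac13\prod_{j=2}^{2k+1}\frac{\sigma_j}{12\sigma_1}\qquad\text{for every query }z^k.
$$

*In particular, if $\sigma_j=j^{-\gamma}$, a residual $\varepsilon$ requires at least a constant multiple of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ queries.*

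**Proof:** We use the classical resisting-oracle construction for Krylov methods. Put $a_0=0$ and $a_j=\sigma_{j+1}/(4\sigma_1)$ for $j\ge1$. For an orthonormal sequence $v_1,v_2,\ldots$ in $U$, define

$$
Wv_j=a_{j-1}v_{j-1}+a_jv_{j+1},
$$

and let $W=0$ on the orthogonal complement of the sequence. Then $W$ is self-adjoint and $\|W\|\le1/2$. Take

$$
G=0,\qquad F(x)=\tfrac12\langle Wu,u\rangle-\langle v_1,u\rangle,
$$

so that $T(z)=(0,v_1-Wu,0)$.

Assumptions A2 and A3 hold. For A1 take $H=\ell^2$ and

$$
K\xi=\Big(0,\sum_j\sigma_j\xi_jv_j,0\Big),\qquad N(z)_j=\langle v_1-Wu,v_j\rangle/\sigma_j.
$$

The map $N$ is affine. It is continuous because $a_{j-1}/\sigma_j$ and $a_j/\sigma_j$ are at most $1/(4\sigma_1)$.

We choose the sequence as the algorithm runs, beginning with any unit vector $v_1$. Suppose that the span of $v_1,\dots,v_{2k-1}$ contains the control components of the first $k-1$ queries and answers. The information available to the algorithm depends only on these vectors, so $z^k$ is determined. Choose $v_{2k}$ so that the control component $u$ of $z^k$ lies in the span of $v_1,\dots,v_{2k}$, and then choose any further orthonormal vector $v_{2k+1}$. The answer is now determined, and its control component lies in the span of $v_1,\dots,v_{2k+1}$. If the algorithm stops, extend the sequence arbitrarily.

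Let $w=(I+W)u-v_1$, so that $\|R(z^k)\|\ge\|w\|$. Put $u_j=\langle u,v_j\rangle$ and

$$
m_j=\max\{\|w\|,|u_j|,|u_{j+1}|,\dots\}.
$$

Then $m_{2k+1}=\|w\|$. For $j\ge2$, the identity $\langle w,v_j\rangle=a_{j-1}u_{j-1}+u_j+a_ju_{j+1}$ gives $m_{j-1}\le3m_j/a_{j-1}$. The identity $\langle w,v_1\rangle=u_1+a_1u_2-1$ gives $1\le3m_1$. Thus $\|w\|\ge3^{-2k-1}a_1\cdots a_{2k}$, which is the stated bound.

For $\sigma_j=j^{-\gamma}$ and $k\ge2$, this bound is at least $k^{-Ck}$, which gives the last assertion. □

# Chapter 4. Optimal Control of Burgers Equation

## 4.1 Problem Formulation

Let $\alpha,\nu>0$ and $g,y_d\in L^2(0,1)$. The problem studied in [20, Chapter 4] is

$$
\begin{array}{ll}\min&\frac12\int_0^1(y-y_d)^2+\frac\alpha2\int_0^1u^2,\\ \text{s.t.}&-\nu y''+yy'=g+u,\qquad y(0)=y(1)=0.\end{array}\tag{4.1}
$$

Give $Y=H_0^1(0,1)$ the inner product $\nu\int y'v'$, and give $U=L^2(0,1)$ the inner product $\alpha\int uw$. Define $S:L^2\to Y$ by $\langle Sw,v\rangle=\int wv$. Then (4.1) has the form (1.1) with

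$$
G(x)=S(g+u-yy'),\qquad F(x)=\tfrac12\int(y-y_d)^2.
$$

For the discretization we take continuous piecewise linear functions on $M$ cells of length $h=1/M$, with zero boundary values for the state. Thus $Y^h\subset U^h$.

The fallback point is $x^\flat=(0,-g)$ for the continuous problem. For the discrete problem it is $(0,-P^hg)$, with the projection taken in $U$. Both points are feasible, the second because $Y^h\subset U^h$.

## 4.2 Problem Structure

**Lemma 4.2.1** *Problem (4.1) satisfies A1–A3, with $\sigma_j=O(1/j)$ and $\omega_h=O(h)$. With the fallback points above, every run on the continuous or the discrete problem satisfies A4. The ball $\Omega$ depends only on the data and on a bound for $\|x_0\|$.*

**Proof:** Integration by parts gives $T=KN$ with $H=L^2\times Y\times L^2$ and

$$
K(w_1,w_2,w_3)=(Sw_1,\ w_2/\alpha,\ Sw_3),
$$

$$
N(z)=(g+u-yy',\ \lambda,\ y_d-y+y\lambda').
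$$

Since $Y\subset L^\infty$, the map $N$ is a continuous quadratic polynomial. The sine basis shows that $S$ and the embedding $Y\to U$ have singular values $O(1/j)$. Since $S$ maps $L^2$ continuously into $H^2$, the usual interpolation estimates give $\omega_h=O(h)$. Assumption A3 holds because $f\ge0$.

For A2, we have $c'(x)^*\lambda=(\lambda-S(y\lambda'),\,-\lambda/\alpha)$. The second component gives $\|\lambda\|_{L^2}\le\sqrt\alpha\,\|c'(x)^*\lambda\|$. Pairing the first component with $\lambda$ gives

$$
\|\lambda\|^2\le\|c'(x)^*\lambda\|\,\|\lambda\|+\nu^{-1/2}\|y\|_{L^\infty}\|\lambda\|\,\|\lambda\|_{L^2}.
$$

Therefore $\|\lambda\|\le\big(1+\sqrt{\alpha/\nu}\,\|y\|_{L^\infty}\big)\|c'(x)^*\lambda\|$.

It remains to prove A4. By Lemma 3.4.1, $\Phi_k$ can increase only at a penalty iteration. After such an iteration it is at most $f(x^\flat)+1$. Hence

$$
\Phi_k\le\bar\Phi:=\max\{\Phi_0,\ f(x^\flat)+1\}.
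$$

By (3.3), $f(\hat x_k)+\|P_kc(\hat x_k)\|\le\bar\Phi$. This gives $\|\hat u_k\|^2\le2\bar\Phi$. Since $\hat y_k\in Y_k$ and $\int\hat y_k^2\hat y_k'=0$,

$$
\|\hat y_k\|^2=\langle P_kc(\hat x_k),\hat y_k\rangle+\langle S(g+\hat u_k),\hat y_k\rangle.
$$

Thus $\|\hat y_k\|\le\bar\Phi+\|S(g+\hat u_k)\|$. The same estimates hold on every grid. □

**Remark 4.2.2** Singular KKT points occur in (4.1) for all $\alpha$ and $\nu$. Take $y=0$, $u(\xi)=t\sin2\pi\xi$ and $\lambda=\alpha u$. This is a KKT point for the data $g=-u$ and $y_d=-\nu\lambda''$. On the null space of $c'$, the Hessian of the Lagrangian is the form

$$
\int_0^1\alpha\nu^2(v'')^2+(1-\lambda')v^2,\qquad v\in H^2\cap H_0^1.
$$

This form is a compact perturbation of a coercive one. It is coercive for $t=0$ and indefinite for large $t$, so it is singular for some $t$.

## 4.3 Total Cost

We now include the work on the models. We count arithmetic operations, square roots and comparisons of real numbers. The integrals of $g$ and $y_d$ against the nodal basis functions are taken as input.

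We use the following result of Renegar [18]. *Consider $m$ polynomial equations and inequalities of degree at most $D\ge2$ in $n$ real variables, and let $0<\xi<\varrho$. With $(mD)^{O(n)}\log\log(3+\varrho/\xi)$ operations one can compute a list of $(mD)^{O(n)}$ points with this property: if the system has a solution of norm at most $\varrho$, then some listed point is within $\xi$ of a solution.*

**Theorem 4.3.1** *Fix $\alpha,\nu>0$, $g,y_d\in L^2(0,1)$ and a bound for $\|x_0\|$. There is $\varepsilon_0>0$ such that the following holds for $1/M\le\varepsilon\le\varepsilon_0$. Algorithm 3.2.1, applied to the discretization of (4.1) with the fallback point of Section 4.1, finds $z$ with $\|R^h(z)\|\le\varepsilon$ in*

$$
O\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)
$$

*iterations. It can be implemented with $O(M\log^3(1/\varepsilon))$ operations in total. The constants do not depend on $M$ or $\varepsilon$.*

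**Proof:** The iteration bound follows from Lemma 4.2.1 and Theorem 3.5.1. Write $n=k_{\max}(\varepsilon)$.

We maintain orthonormal bases of $Y_k$ and $U_k$. A fine-level evaluation requires assembly and tridiagonal solves, at a cost of $O(M)$. Forming the trial point and extending the bases costs $O(Mn)$ per iteration. The restriction of $l$ to the final model space is a cubic polynomial with $O(n^3)$ coefficients. Its constant term is irrelevant, and each other coefficient is computed once, in $O(M)$ operations. All work on the fine grid therefore costs $O(Mn^3)$.

For step 2, consider the following system in $(x,\lambda,t)\in Z_k\times\mathbb R$. Here $s$, $\psi$ and $\mu$ are the functions of $x$ defined in Section 3.2.1.

$$
\begin{gathered}
t\ge0,\qquad t^2=\|P_kc(x)\|^2,\qquad f(x)+\rho_kt+\psi\le\phi(x_k;\rho_k),\\
\|P_k\nabla_xl(x,\lambda)+\mu s\|^2=0,\qquad\|\lambda\|^2\le\rho_k^2,\qquad t\big(\rho_k^2-\|\lambda\|^2\big)=0.
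\end{gathered}
$$

Since $p_k$ is even, these are six polynomial conditions of degree at most $2p_{\max}$ in $O(n)$ variables. The system is solvable by (3.6). By the proof of Lemma 4.2.1, its solutions lie in a ball of constant radius.

On a slightly larger ball, the functions in (3.3)–(3.5) have Lipschitz constants independent of $k$ and $h$. Hence every point within $\delta_k^4/C$ of a solution satisfies (3.3)–(3.5).

Apply Renegar's algorithm with $\varrho=1/\xi=2^i$ for $i=1,2,\ldots$, until a listed point satisfies (3.3)–(3.5). By (3.19), this happens for some $i=O(\log(1/\varepsilon))$. All subproblems together therefore cost

$$
2^{O(n)}\big(\log(1/\varepsilon)\big)^{O(1)}=\varepsilon^{-o(1)}=O(M),
$$

because $n=o(\log(1/\varepsilon))$ and $1/\varepsilon\le M$. □

Superlinear convergence is what makes this last estimate possible. The models stay so small that even a solver with exponential cost in their dimension is asymptotically cheaper than the work on the fine grid.

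## 4.4 The Steady Navier–Stokes Equations

Let $\mathcal O\subset\mathbb R^3$ be a bounded Lipschitz domain, and let $g,y_d\in L^2(\mathcal O)^3$. Keep the objective of (4.1), with integrals over $\mathcal O$, and replace the state equation by

$$
-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=g+u,\qquad\operatorname{div}y=0,\qquad y|_{\partial\mathcal O}=0.
$$

Let $Y$ be the space of divergence-free fields in $H_0^1(\mathcal O)^3$, and let $U=L^2(\mathcal O)^3$. The inner products are scaled by $\nu$ and $\alpha$ as before.

**Theorem 4.4.1** *For all $\alpha,\nu>0$ and every starting point, this problem satisfies A1–A4 with $x^\flat=(0,-g)$ and $\sigma_j=O(j^{-1/6})$. Hence all conclusions of Theorem 3.4.8 hold for it.*

**Proof:** Let $H_0$ be the dual of $H^{1/2}(\mathcal O)^3$, and define $S:H_0\to Y$ by $\langle Sw,v\rangle=w(v)$. The operator $S$ is the adjoint of the embedding $Y\to H^{1/2}$, whose singular values are $O(j^{-1/6})$. The embedding $Y\to U$ has singular values $O(j^{-1/3})$.

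Define $K$ on $H_0\times Y\times H_0$ as in Lemma 4.2.1. Then $T=KN$ with

$$
N(z)=\Big(g+u-(y\cdot\nabla)y,\ \ \lambda,\ \ y_d-y+(y\cdot\nabla)\lambda-\sum_i\lambda_i\nabla y_i\Big).
$$

This is a continuous quadratic polynomial, because $Y\subset L^6$ and $L^{3/2}\subset H_0$. Thus A1 holds.

For A2, let $\|\lambda\|=1$ and $w=\|c'(x)^*\lambda\|$. The control component gives $\|\lambda\|_{L^2}\le\sqrt\alpha\,w$. Pair the state component with $\lambda$, and use $\|\lambda\|_{L^4}^2\le C\|\lambda\|_{L^2}^{1/2}\|\lambda\|^{3/2}$. This gives

$$
1\le w+\Big|\int(\lambda\cdot\nabla)y\cdot\lambda\Big|\le w+C\|y\|\,w^{1/2}.
$$

Hence $w$ is bounded away from zero on bounded sets.

Assumptions A3 and A4 follow as in Lemma 4.2.1, since $\int(y\cdot\nabla)y\cdot y=0$. □

Here a fine-level evaluation consists of two Stokes solves. The state equation need not have a unique solution.

# Chapter 5. Summary and Future Work

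Under A1–A4, nonlinear Galerkin models built from residuals give global R-superlinear convergence to a KKT point, with no second-order condition. For algebraically decaying singular values, the number of fine-level evaluations has the order that deterministic model algorithms need on convex quadratic problems. The bound is independent of the mesh down to the discretization error. For the Burgers problem of [20], it leads to a nearly linear total operation count.

The results concern stationarity, and they do not guarantee a minimizer. Their constants involve the Łojasiewicz exponent and the dimension $d$ of Lemma 3.4.5, and may be very large for small $\nu$ or $\alpha$. The subproblem solver of Section 4.3 serves only to prove the operation count. In practice one would apply a local method to (3.1), which conditions (3.3)–(3.5) allow. We have not tested the algorithm numerically.

Two questions remain open. The first is how the constants depend on the viscosity. The second is whether the result extends to pointwise control constraints, for which the optimality system is no longer analytic.
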